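# Observables visible to global SU(2) control can require exponentially many measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that can only rotate all of its qubits together before site-resolved readout can estimate the observables in a subspace called its visible space. We bound the number of copies this takes. For every even $k$ we exhibit a visible $k$-qubit observable of norm one whose estimation to error $\epsilon\le 1/6$ takes $\Theta(2^{k/2}/\epsilon^2)$ copies in the worst case, even with adaptive measurements and biased estimators. If two sublattices can be rotated separately, $O(1/\epsilon^2)$ copies suffice. The difficulty is confined to atypical states: every visible $k$-qubit observable of norm at most one has classical shadow variance $O(k^3)$ on average over any ensemble of states with maximally mixed mean. In the worst case, the shadow variance is $2^k$ up to polynomial factors, and different post-processing of the same data lowers it to $\mathrm{poly}(k)\,1.89^k$. The best possible base of the exponential therefore lies between $\sqrt2$ and $1.89$.

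---

*Introduction.* Many quantum simulators can image individual particles but cannot drive them individually. Van Kirk, Cotler, Huang and Lukin [1] extended classical shadow tomography [2] to such devices. They identified the *visible space* of observables that a given set of controls can estimate. For global $SU(2)$ control on $k$ qubits, they found that it has dimension $2^k(k^2+7k+8)/8$. They also showed that $M$ visible observables can be estimated to error $\epsilon$ from $O(\mathrm{Var}_{\max}\log M/\epsilon^2)$ copies, where $\mathrm{Var}_{\max}$ is the largest single-shot variance.

Ref. [1] offers three ways to lower this variance: changing the post-processing, reweighting the random rotations, and accepting some bias. It leaves open how small the variance can be made under global $SU(2)$ control. In particular, it leaves open whether an observable that is visible, and cheap to measure with local control, is also cheap to measure with global control.

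Earlier results suggest that it might be. Collective rotations determine all permutation-invariant observables [3, 4]. Sauvage and Larocca [5] built a shadow protocol on this fact and found favorable scaling even for operators of full weight. West *et al.* [6] proved a variance bound $\frac43(k+1)^4\|O\|_\infty^2$ for permutation-invariant $O$, using global rotations followed by an entangled Schur-basis readout. However, permutation-invariant observables occupy only $O(k^3)$ dimensions of the visible space.

The lower bounds we know of do not settle the question either. They concern exponentially many observables, observables revealed after the measurement, or observables that are hard for all local measurements [2, 7, 8].

In this Letter we show that the answer is no, and we bound the cost of every visible observable. Our key results are collected below for visible $k$-qubit observables of norm at most one. The cost is the single-shot variance or, equivalently in the last two rows, $\epsilon^2$ times the optimal number of copies up to constants.

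| Observable | State | Method | Cost |
|---|---|---|---|
| any | maximally mixed | global classical shadows | $O(k^3)$ |
| worst | worst | global classical shadows | $2^k$, up to $\mathrm{poly}(k)$ |
| any | worst | same data, other post-processing | $\le\mathrm{poly}(k)\,1.89^k$ |
| $G_k$ of Eq. (2) | worst | best adaptive global protocol | $\Theta(2^{k/2})$ |
| $G_k$ | worst | two-sublattice control | $O(1)$ |

*Measurements with global control.* For a unit vector $u\in S^2$, let $\sigma_u=u_xX+u_yY+u_zZ$. A global rotation followed by readout measures every qubit along a common axis $u$. The outcome $b\in\{\pm1\}^k$ has projector
$$\Pi_{u,b}=\bigotimes_{i=1}^k\frac{\mathbb 1+b_i\sigma_u}{2}.$$
The visible space is the span of these projectors. An observable supported on $k$ qubits of a larger system is visible exactly when it is visible on those $k$ qubits, as one sees by taking partial traces.

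A *global protocol* measures each of $N$ copies of an unknown state once in this way, without ancillas. Each axis may depend on earlier outcomes and on private randomness, and the post-processing is arbitrary.

The simplest protocols draw $u$ from the uniform probability measure $du$ and average a function of the outcome. We call $\mathcal K$ a *kernel* for $O$ if
$$O=\int du\sum_b\mathcal K(u,b)\,\Pi_{u,b}.\tag{1}$$
Then $\mathcal K(u,b)$ is an unbiased estimate of $\mathrm{tr}(\rho O)$. We write $\mathrm{Var}_\rho[\mathcal K]$ for its variance and $\mathrm{Var}_{\max}[\mathcal K]$ for the maximum over $\rho$. Kernels are not unique. Classical shadows use
$$\mathcal K^O_{\rm CS}(u,b)=\mathrm{tr}\big(\Pi_{u,b}\,\mathcal M^{-1}(O)\big),$$
where the measurement channel $\mathcal M(B)=\int du\sum_b\mathrm{tr}(B\,\Pi_{u,b})\Pi_{u,b}$ is inverted on the visible space [1].

*A visible observable that is hard to estimate.* Let $k=2L$ and group the qubits into $L$ pairs. With $\sigma^\pm=(X\pm iY)/2$, define
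$$A=\prod_{j=1}^{L}\frac{\sigma^+_{2j-1}+\sigma^+_{2j}}{\sqrt2},\qquad G_k=\frac{A+A^\dagger}{\sqrt2}.\tag{2}$$

**Theorem 1.** *Let $k\ge2$ be even, $M\ge1$ and $0<\epsilon\le1/6$. The observable $G_k$ is visible and has norm one. Place it on each of $M$ disjoint blocks of $k$ qubits. Suppose that, for every input state, all $M$ expectation values must be estimated to error $\epsilon$ with probability at least $2/3$.*

*(a) Every global protocol needs*
$$N\ge\frac{2^{k/2}\ln(2M)}{54\,\epsilon^2}$$
*copies. This remains true if each pair may be measured along its own adaptively chosen axis.*

*(b) A nonadaptive global protocol succeeds with $\lceil4\cdot2^{k/2}\ln(6M)/\epsilon^2\rceil$ copies.*

*(c) If the odd qubits may be measured along one axis and the even qubits along another, then $\lceil4\ln(6M)/\epsilon^2\rceil$ copies suffice.*

To see where the gap comes from, measure both qubits of a pair along a random equatorial axis. The pair contributes a factor $(b+b')/\sqrt2$ to the estimator, which is $0$ or $\pm\sqrt2$. On most states the product of these factors is rarely nonzero, and its mean square is one. On the triplet $|t\rangle=(|{\uparrow\downarrow}\rangle+|{\downarrow\uparrow}\rangle)/\sqrt2$, however, the two outcomes always agree, so the product has modulus $2^{L/2}$ in every shot. The proof shows that an admixture of $|t\rangle^{\otimes L}$ masks the signal along *every* axis.

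Turning the second axis by $90^\circ$ replaces the factor by $(b+ib')/\sqrt2$. This always has modulus one, which gives part (c).

The polynomial $\prod_j(z_{2j-1}+z_{2j})$ behind Eq. (2) has appeared in another setting. Ortega-Cerdà and Seip [9], following a method of Helson, used it to prove an exponential lower bound on the constant in Nehari's problem on the polydisc. The operator $A$ is a qubit analogue of their Hankel form. The masking state and the two-sublattice protocol are what turn it into a separation between measurement schemes.

*Number of measurements for general observables.* The channel $\mathcal M$ has nonzero eigenvalues below $2^{-k}$, as its Rayleigh quotient on the visible operator $(\sigma^+)^{\otimes k}$ shows. One might therefore expect exponential variance even on typical states. The next theorem rules this out, with no assumption of symmetry or low weight.

**Theorem 2.** *Let $O$ be a visible observable on $k$ qubits with $\|O\|_\infty\le1$. Then*
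$$\int du\;2^{-k}\sum_b\mathcal K^O_{\rm CS}(u,b)^2\le v_k:=\frac{(k+1)(k+2)^2}{4}.\tag{3}$$
*Consequently, if $\rho$ is drawn from any ensemble with mean $\mathbb 1/2^k$, then $\mathbb E_\rho\mathrm{Var}_\rho[\mathcal K^O_{\rm CS}]\le v_k$.*

For example, fix $O$ and an eigenbasis of any $k$-qubit Hamiltonian. By Markov's inequality, all but a fraction $\delta$ of the eigenstates have variance at most $v_k/\delta$. The constant $v_k$ is optimal to within a factor $k/2+1$, since $Z^{\otimes k}$ gives $\binom{k+2}2$ on the left of Eq. (3).

On worst-case states the choice of kernel matters. Optimizing it is a known way to improve shadow estimates [1, 10, 11]. For global control, we find that it changes the base of the exponential.

**Theorem 3.** *Let $O$ be a visible observable on $k\ge1$ qubits with $\|O\|_\infty\le1$, and let $\beta=3/2^{2/3}<1.89$.*

*(a) We have $\mathrm{Var}_{\max}[\mathcal K^O_{\rm CS}]\le2^kv_k$. For $O=\cos(\frac\pi4\sum_iZ_i)$,*
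$$\mathrm{Var}_{\max}[\mathcal K^O_{\rm CS}]\ge\frac{2^k}{4(k+1)^5}-1.$$
*This lower bound persists if axes are drawn from any positive density $q$ and the estimator is $\mathcal K^O_{\rm CS}/q$.*

*(b) There is a real kernel for $O$ with $|\mathcal K(u,b)|\le2(k+1)^7\beta^{k/2}$ for all $u$ and $b$.*

Part (b) uses uniformly random axes, so the data can be collected before the observables are chosen. By Hoeffding's inequality, $\mathrm{poly}(k)\,\beta^k\log(2M)/\epsilon^2$ copies then suffice for any $M$ visible $k$-local observables of norm at most one. We have not optimized the polynomial factors, so the comparison between (a) and (b) is asymptotic.

*Applications.* Our first application limits the bias-variance tradeoff of Ref. [1]. Suppose that $\|\widetilde O-G_k\|_\infty\le1/12$, and that some distribution of axes admits an unbiased single-shot estimator of $\widetilde O$ with worst-case variance $V$. By Chebyshev's inequality, $O(1+V)$ copies then estimate $G_k$ to error $1/6$. Theorem 1 forces $V=\Omega(2^{k/2})$. Thus the three optimizations together cannot remove the exponential cost.

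Ref. [1] also suggests, as a heuristic, using the variance on the maximally mixed state in place of $\mathrm{Var}_{\max}$. By Theorem 2, this proxy is polynomial for every bounded visible observable. It therefore cannot detect which observables are exponentially hard in the worst case.

Our second application is a task for which global control is nearly optimal.

**Corollary 1.** *With $O(k^52^k/\epsilon^2)$ copies of a $k$-qubit state, global classical shadows estimate all visible observables of norm at most one simultaneously to error $\epsilon$, with probability at least $2/3$. For $\epsilon$ below an absolute constant, this task needs $\Omega(2^k/\epsilon^2)$ copies even with arbitrary joint measurements.*

*Discussion.* Visibility does not guarantee efficiency. Adding a fixed $\pi/2$ phase shift on one sublattice can save an exponential number of copies for an observable that global control could already estimate. Since Theorem 1(a) allows a separate axis for each pair, the relevant resource in our example is the ability to rotate the two members of a pair differently.

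We have not determined the optimal worst-case base over all visible observables. Theorems 1 and 3 place it in $[\sqrt2,\,3/2^{2/3}]$. The best constant in Eq. (3) likewise remains between orders $k^2$ and $k^3$. Our lower bound does not cover global entangling pulses or ancillas, and it would be useful to know which of those resources remove it.

## References

[1] K. Van Kirk, J. Cotler, H.-Y. Huang, and M. D. Lukin, "Hardware-efficient learning of quantum many-body states," arXiv:2212.06084.

[2] H.-Y. Huang, R. Kueng, and J. Preskill, "Predicting many properties of a quantum system from very few measurements," *Nat. Phys.* 16, 1050 (2020).

[3] G. M. D'Ariano, L. Maccone, and M. Paini, "Spin tomography," *J. Opt. B* 5, 77 (2003).

[4] G. Tóth *et al.*, "Permutationally invariant quantum tomography," *Phys. Rev. Lett.* 105, 250403 (2010).

[5] F. Sauvage and M. Larocca, "Classical shadows with symmetries," arXiv:2408.05279.

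[6] M. West *et al.*, "Classical shadows with arbitrary group representations," arXiv:2604.01429.

[7] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, "Exponential separations between learning with and without quantum memory," FOCS 2021.

[8] C. Lancien and A. Winter, "Distinguishing multi-partite states by local measurements," *Commun. Math. Phys.* 323, 555 (2013).

[9] J. Ortega-Cerdà and K. Seip, "A lower bound in Nehari's theorem on the polydisc," arXiv:1107.0175.

[10] L. Innocenti *et al.*, "Shadow tomography on general measurement frames," *PRX Quantum* 4, 040328 (2023).

[11] A. Caprotti, J. Morris, and B. Dakić, "Post-processing optimization and optimal bounds for non-adaptive shadow tomography," arXiv:2601.16266.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer (2009), Ch. 2.

[13] *NIST Digital Library of Mathematical Functions*, Ch. 18.

[14] C. L. Canonne, "A short note on learning discrete distributions," arXiv:2002.11457.

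[15] M. Bun and J. Thaler, "Approximate degree in classical and quantum computing," *Found. Trends Theor. Comput. Sci.* 15 (2022).

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS (1975), §2.8.

---

# Appendix

Appendix A proves Theorem 1 and can be read independently. Appendix B describes the shadow kernel in spherical harmonics and proves Theorem 2 and Corollary 1. Appendix C builds on it to prove Theorem 3. For operators, $\|\cdot\|_\infty$ is the operator norm. For functions on the sphere or on $\{\pm1\}^k$, norms refer to the uniform probability measure.

## Appendix A: The cost of estimating $G_k$

### A.1 Norm, visibility and the two protocols

On one pair, let $a=(\sigma^+\otimes\mathbb 1+\mathbb 1\otimes\sigma^+)/\sqrt2$, so that $A=a^{\otimes L}$. The operator $a$ annihilates the singlet and acts on the triplet states by
$$|{\downarrow\downarrow}\rangle\mapsto|t\rangle\mapsto|{\uparrow\uparrow}\rangle\mapsto0.$$
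Hence $A$ is a partial isometry of rank $2^L$, with $A^2\neq0$ and $A^3=0$. In the product singlet-triplet basis, $A+A^\dagger$ is the adjacency matrix of a disjoint union of paths, the longest of which has three vertices. Its norm is $\sqrt2$, so $\|G_k\|_\infty=1$.

Let $\sigma_\phi=X\cos\phi+Y\sin\phi=e^{-i\phi}\sigma^++e^{i\phi}\sigma^-$. On one pair,
$$\frac{\sigma_\phi\otimes\mathbb 1+\mathbb 1\otimes\sigma_\phi}{\sqrt2}=e^{-i\phi}a+e^{i\phi}a^\dagger,$$
$$\frac{\sigma_\phi\otimes\mathbb 1+i\,\mathbb 1\otimes\sigma_{\phi+\pi/2}}{\sqrt2}=e^{-i\phi}a+e^{i\phi}\,\frac{\sigma^-\otimes\mathbb 1-\mathbb 1\otimes\sigma^-}{\sqrt2}.$$
Take the $L$th tensor power of either identity, multiply by $e^{iL\phi}$, and average over uniform $\phi\in[0,2\pi)$. Only $a^{\otimes L}=A$ survives. The first identity thus shows that $G_k$ is visible.

We also obtain two unbiased estimators of $G_k$:
$$\sqrt2\cos(L\phi)\prod_{j=1}^L\frac{b_{2j-1}+b_{2j}}{\sqrt2},\qquad\sqrt2\,\mathrm{Re}\Big[e^{iL\phi}\prod_{j=1}^L\frac{b_{2j-1}+ib_{2j}}{\sqrt2}\Big].$$
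For the first, measure $\sigma_\phi$ on all qubits. For the second, measure $\sigma_\phi$ on the odd qubits and $\sigma_{\phi+\pi/2}$ on the even ones.

The squares of these estimators are at most $2\cdot2^L$ and $2$. By Hoeffding's inequality, their averages over $N$ copies err by more than $\epsilon$ with probability at most $2e^{-N\epsilon^2/(4\cdot2^L)}$ and $2e^{-N\epsilon^2/4}$, respectively. The same shots serve all $M$ blocks, and a union bound proves Theorem 1(b) and (c).

### A.2 States that mask the signal

Let $T=|t\rangle\langle t|^{\otimes L}$. For $0\le\eta\le1/4$, define
$$\rho_\eta=\frac T2+\frac{AA^\dagger+A^\dagger A}{2^{L+2}}+\eta\,\frac{A+A^\dagger}{2^L}.$$
This operator has trace one. To see that it is positive, write $A=\sum_y|\alpha_y\rangle\langle\gamma_y|$, where each of the two families is orthonormal. Then
$$AA^\dagger+A^\dagger A+A+A^\dagger=\sum_y\big(|\alpha_y\rangle+|\gamma_y\rangle\big)\big(\langle\alpha_y|+\langle\gamma_y|\big)\ge0.$$
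So $\rho_{1/4}$ is a state, as is $\rho_0$, and $\rho_\eta$ is a mixture of the two. Since $\mathrm{tr}A^2=0$ and $\mathrm{tr}A^\dagger A=2^L$,
$$\mathrm{tr}(G_k\rho_\eta)-\mathrm{tr}(G_k\rho_0)=\sqrt2\,\eta.\tag{A1}$$

**Proposition 1.** *Measure one copy pair by pair, using a common axis within each pair. The next pair and its axis may depend on previous outcomes. The outcome distributions $p_\eta$ and $p_0$ of $\rho_\eta$ and $\rho_0$ then satisfy*
$$D_{\rm KL}(p_\eta\|p_0)\le8\eta^2\,2^{-L}.$$

*Proof.* For one pair, with axis $u$ and outcomes $(b,b')$,
$$\mathrm{tr}\big(a\,\Pi_{u,(b,b')}\big)=\frac{(b+b')(u_x+iu_y)}{2\sqrt2},\qquad\langle t|\Pi_{u,(b,b')}|t\rangle=\frac{1+bb'(1-2u_z^2)}4.$$
If $b\ne b'$, the first quantity vanishes. If $b=b'$, its squared modulus and the second quantity both equal $(1-u_z^2)/2$.

The measurement is a decision tree of depth $L$, with four branches at each node. Each leaf $x$ has a projector $\Pi_x$ that is a product of pair projectors. Call $x$ *aligned* if $b=b'$ in every pair. There are exactly $2^L$ aligned leaves. Multiplying the one-pair identities gives
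$$|\mathrm{tr}(A\Pi_x)|^2=\mathbf 1[x\text{ aligned}]\;\mathrm{tr}(T\Pi_x)\le2\cdot\mathbf 1[x\text{ aligned}]\;p_0(x).$$
Since $p_\eta(x)-p_0(x)=2\eta\,2^{-L}\,\mathrm{Re}\,\mathrm{tr}(A\Pi_x)$, we obtain
$$\big(p_\eta(x)-p_0(x)\big)^2\le8\eta^2\,4^{-L}\,\mathbf 1[x\text{ aligned}]\;p_0(x).$$
In particular, $p_\eta$ vanishes wherever $p_0$ does. Dividing by $p_0(x)$ and summing gives $\chi^2(p_\eta\|p_0)\le8\eta^22^{-L}$. Finally, $D_{\rm KL}\le\chi^2$. ∎

### A.3 Proof of Theorem 1(a)

We use the standard reduction to hypothesis testing [12]. Set $\eta=3\epsilon/2\le1/4$. Let $P_0$ be the law of the transcript when every block is in state $\rho_0$. Let $P_j$ be its law when block $j$ is in state $\rho_\eta$ and the others are in state $\rho_0$.

When comparing $P_j$ with $P_0$, the other blocks have the same known state under both hypotheses, so their outcomes can be simulated with private randomness. Condition on all private randomness. The chain rule for relative entropy and Proposition 1 then give
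$$D_{\rm KL}(P_j\|P_0)\le18N\epsilon^2\,2^{-L}.\tag{A2}$$

By Eq. (A1), the two possible expectation values on a block differ by more than $2\epsilon$. Let $E_j$ be the event that the estimate for block $j$, and for no other block, exceeds their midpoint. These events are disjoint. A successful protocol has $P_j(E_j)\ge2/3$ for every $j$, and $\sum_jP_0(E_j)\le1/3$.

Choose $j$ with $P_0(E_j)\le1/(3M)$. By data processing,
$$D_{\rm KL}(P_j\|P_0)\ge\tfrac23\ln(2M)-\tfrac13\ln\big(3-\tfrac1M\big)\ge\tfrac13\ln(2M),$$
where we used $3-1/M\le2M$. Combining this with Eq. (A2) proves the bound. ∎

## Appendix B: Polynomial variance on average

### B.1 The shadow kernel in spherical harmonics

For $S\subseteq[k]$, let $\chi_S(b)=\prod_{i\in S}b_i$. Let $\sigma_u^S$ act as $\sigma_u$ on each qubit of $S$ and as the identity elsewhere. Then
$$\Pi_{u,b}=2^{-k}\sum_S\chi_S(b)\,\sigma_u^S,\qquad\sum_b\chi_S(b)\,\Pi_{u,b}=\sigma_u^S.\tag{B1}$$

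Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. The homogeneous polynomials of degree $s$, restricted to $S^2$, form the space
$$\mathcal Q_s=\bigoplus_{\ell\le s,\ \ell\equiv s\ (\mathrm{mod}\ 2)}\mathcal H_\ell.$$
By the addition theorem, its reproducing kernel is $C_s(u\cdot v)$, where
$$C_s=\sum_{\ell\le s,\ \ell\equiv s}(2\ell+1)P_\ell=P'_{s+1},\qquad C_s(1)=\binom{s+2}2.$$
Here $P_\ell$ is the Legendre polynomial, and $C_s$ is the Gegenbauer polynomial of parameter $3/2$ [13].

**Lemma 1.** *Every visible operator has a unique expansion*
$$O=\sum_SO_S,\qquad O_S=\int du\;h_S(u)\,\sigma_u^S,\qquad h_S\in\mathcal Q_{|S|}.$$
*Its shadow kernel is $\mathcal K^O_{\rm CS}(u,b)=\sum_Sh_S(u)\chi_S(b)$. A square-integrable function is a kernel for $O$ if and only if its orthogonal projection onto $\mathcal W=\bigoplus_S\mathcal Q_{|S|}\otimes\chi_S$ equals $\mathcal K^O_{\rm CS}$.*

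*Proof.* By Eq. (B1), the visible space is the orthogonal sum over $S$ of the spaces $\mathrm{span}_u\{\sigma_u^S\}$. The Pauli coefficients of $\sigma_u^S$ run through all monomials of degree $|S|$ in $u$. So the map $h\mapsto\int du\,h(u)\sigma_u^S$ has null space exactly $\mathcal Q_{|S|}^\perp$. It maps onto $\mathrm{span}_u\{\sigma_u^S\}$, because it sends $C_{|S|}(u\cdot v)$ to $\sigma_v^S$.

This proves the expansion. It also shows that the map in Eq. (1) has null space $\mathcal W^\perp$. Finally, $\mathcal K^O_{\rm CS}$ is a kernel for $O$, and it lies in $\mathcal W$ by Eq. (B1). Uniqueness gives the stated formula. ∎

### B.2 An exact formula for a single support

Let $r$ consist of the first three coordinates of a uniformly random point of the unit sphere in $\mathbb R^4$. Set $\tau=(\mathbb 1+r_xX+r_yY+r_zZ)/2$. This is the Bures ensemble of qubit states.

**Lemma 2.** *If $h\in\mathcal Q_s$ and $B=\int du\,h(u)\,\sigma_u^{\otimes s}$, then*
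$$\|h\|_2^2=\binom{s+2}2\;\mathbb E_\tau\,\mathrm{tr}\big(\tau^{\otimes s}B^\dagger B\big).$$

*Proof.* We have $\mathrm{tr}(\tau\sigma_u\sigma_v)=u\cdot v+i\,r\cdot(u\times v)$. The component of $r$ along any unit vector has density $\frac2\pi\sqrt{1-x^2}$. Writing $u\cdot v=\cos\theta$, we get
$$\mathbb E_\tau\big[\mathrm{tr}(\tau\sigma_u\sigma_v)^s\big]=\frac2\pi\int_{-1}^1(\cos\theta+ix\sin\theta)^s\sqrt{1-x^2}\,dx=\frac{C_s(\cos\theta)}{C_s(1)}.$$
The last equality is Laplace's integral for Gegenbauer polynomials [13, Eq. 18.10.4 with $\alpha=1$]. Multiply by $\overline{h(u)}h(v)$ and integrate over $u$ and $v$. The reproducing property gives $\|h\|_2^2/C_s(1)$. ∎

### B.3 Separating the supports

Different $O_S$ need not be orthogonal in the inner product of Lemma 2, so they might cancel one another in $O$. To control this, for $R\subseteq[k]$ define
$$O^R=\sum_S(-1)^{|S\cap R|}\,O_S.$$
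Up to a local unitary, this is the partial transpose on $R$. Partial transposition can enlarge the norm of a general operator exponentially. On visible operators it cannot.

**Lemma 3.** *For every visible $O$, every $R\subseteq[k]$ and every qubit state $\tau$,*

*(i) $\|O^R\|_\infty\le(k+1)^2\|O\|_\infty$;*

*(ii) $\mathrm{tr}\big(\tau^{\otimes k}(O^R)^\dagger O^R\big)\le(|R|+1)\|O\|_\infty^2$.*

*Proof.* Let $SU(2)$ act on operators by conjugation with $U^{\otimes R}$, which rotates only the qubits in $R$. Let $\mathcal P_\ell$, for $0\le\ell\le|R|$, project onto the spin-$\ell$ isotypic component of this action.

Write $\sigma_u^S=\sigma_u^{S\cap R}\sigma_u^{S\setminus R}$. The second factor is invariant. By Lemma 1, the first lies in an equivariant image of $\mathcal Q_{|S\cap R|}$. Hence $\sigma_u^S$ contains only spins $\ell\equiv|S\cap R|\pmod 2$, and therefore
$$O^R=\sum_\ell(-1)^\ell\,\mathcal P_\ell O.\tag{B2}$$

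For (i), let $\mathrm{ch}_\ell$ be the spin-$\ell$ character. Then
$$\mathcal P_\ell O=(2\ell+1)\int dU\,\mathrm{ch}_\ell(U)\;U^{\otimes R}\,O\,U^{\dagger\otimes R}.$$
Since $\int|\mathrm{ch}_\ell|\le(\int|\mathrm{ch}_\ell|^2)^{1/2}=1$, we have $\|\mathcal P_\ell O\|_\infty\le(2\ell+1)\|O\|_\infty$. Summing over $\ell\le k$ proves (i).

For (ii), consider the state
$$\omega=\Big(\int dU\,(U\tau U^\dagger)^{\otimes R}\Big)\otimes\tau^{\otimes([k]\setminus R)}.$$
By Schur–Weyl duality, $\tau^{\otimes R}=\bigoplus_j\tau_j\otimes\mathbb 1$, where $\tau_j\ge0$ acts on a space of dimension $2j+1\le|R|+1$. Averaging over $U$ replaces $\tau_j$ by $\mathrm{tr}(\tau_j)\mathbb 1/(2j+1)$. As $\tau_j\le\mathrm{tr}(\tau_j)\mathbb 1$, it follows that $\tau^{\otimes k}\le(|R|+1)\,\omega$.

The state $\omega$ commutes with $U^{\otimes R}$, so the form $(B,B')\mapsto\mathrm{tr}(\omega B^\dagger B')$ is invariant under the action. Distinct isotypic components are therefore orthogonal for this form, and the signs in Eq. (B2) drop out:
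$$\mathrm{tr}\big(\omega(O^R)^\dagger O^R\big)=\mathrm{tr}\big(\omega\,O^\dagger O\big)\le\|O\|_\infty^2.$$
Together with $\tau^{\otimes k}\le(|R|+1)\omega$, this proves (ii). ∎

### B.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For uniformly random $R\subseteq[k]$, we have $\mathbb E_R(O^R)^\dagger O^R=\sum_SO_S^\dagger O_S$ and $\mathbb E|R|=k/2$. Lemmas 1, 2 and 3(ii), in that order, give
$$\begin{aligned}\|\mathcal K^O_{\rm CS}\|_2^2=\sum_S\|h_S\|_2^2&\le\binom{k+2}2\,\mathbb E_\tau\sum_S\mathrm{tr}\big(\tau^{\otimes k}O_S^\dagger O_S\big)\\&=\binom{k+2}2\,\mathbb E_\tau\mathbb E_R\,\mathrm{tr}\big(\tau^{\otimes k}(O^R)^\dagger O^R\big)\\&\le\binom{k+2}2\Big(\frac k2+1\Big)=v_k.\end{aligned}$$
The second moment of the estimator is linear in $\rho$ and equals $\|\mathcal K^O_{\rm CS}\|_2^2$ at $\rho=\mathbb 1/2^k$. This gives the statement about ensembles. ∎

For $O=Z^{\otimes k}$, the only nonzero coefficient is $h_{[k]}(u)=C_k(u_z)$. Its squared norm is $C_k(1)=\binom{k+2}2$, as claimed in the main text.

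*Proof of Corollary 1.* Choose real orthonormal bases $\{y_{\ell m}\}_m$ of the spaces $\mathcal H_\ell$. The products $y_{\ell m}\chi_S$ that lie in $\mathcal W$ form an orthonormal basis $\{g_\alpha\}$ of $\mathcal W$. By the addition theorem, at every point $(u,b)$,
$$\sum_\alpha g_\alpha(u,b)^2=\dim\mathcal W\le2^k\binom{k+2}2.$$
Let $\xi_\alpha$ be the empirical mean of $g_\alpha$ over $N$ shots, minus its expectation. For every state, $\mathbb E\sum_\alpha\xi_\alpha^2\le\dim\mathcal W/N$.

The estimation error for $O$ is $\sum_\alpha\langle g_\alpha,\mathcal K^O_{\rm CS}\rangle\xi_\alpha$. By Cauchy–Schwarz and Theorem 2, its square is at most $v_k\sum_\alpha\xi_\alpha^2$ for all visible $O$ of norm at most one. Markov's inequality shows that $N\ge3v_k\dim\mathcal W/\epsilon^2$ suffices, and this is $O(k^52^k/\epsilon^2)$.

For the lower bound, restrict to diagonal states. Any joint measurement on $N$ copies of such a state can be simulated from $N$ classical samples of its diagonal. All diagonal $\pm1$ observables are visible. Any distribution that matches accurate estimates of all of them to within $\epsilon$ is within $\ell_1$ distance $2\epsilon$ of the true one. For small $\epsilon$, learning a distribution on $d\ge2$ points to this accuracy with probability $2/3$ takes $\Omega(d/\epsilon^2)$ samples [14]. Set $d=2^k$. ∎

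## Appendix C: Worst-case variance

Throughout this appendix, $\mathbf 1$ denotes the outcome $(+1,\dots,+1)$.

### C.1 Classical shadows: proof of Theorem 3(a)

Every outcome probability is at most one. So on any state the second moment is at most $\int du\sum_b\mathcal K^O_{\rm CS}(u,b)^2$, which is at most $2^kv_k$ by Theorem 2.

For the lower bound, expand
$$O=\cos\Big(\frac\pi4\sum_iZ_i\Big)=2^{-k/2}\sum_{|S|\text{ even}}(-1)^{|S|/2}\prod_{i\in S}Z_i.$$
By Lemma 1,
$$g(u):=\mathcal K^O_{\rm CS}(u,\mathbf 1)=2^{-k/2}\sum_j\binom k{2j}(-1)^jC_{2j}(u_z).$$
The generating function $\sum_sC_s(0)z^s=(1+z^2)^{-3/2}$ shows that $(-1)^jC_{2j}(0)\ge1$. Hence $g\ge2^{k/2-1}$ on the equator.

The function $g$ lies in $\bigoplus_{\ell\le k}\mathcal H_\ell$, whose reproducing kernel is bounded by $(k+1)^2$. Therefore
$$\int du\,|g(u)|\ge\frac{2^{k/2-1}}{(k+1)^2}.$$

Let $\rho$ be maximally mixed on the symmetric subspace. Along every axis it gives the outcome $\mathbf 1$ with probability $1/(k+1)$. If axes are drawn from a density $q$, the second moment of $\mathcal K^O_{\rm CS}/q$ is at least
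$$\frac1{k+1}\int du\,\frac{g(u)^2}{q(u)}\ge\frac{(\int du\,|g|)^2}{k+1}\ge\frac{2^k}{4(k+1)^5},$$
by Cauchy–Schwarz. The squared mean is at most one, and uniform sampling is the case $q=1$. ∎

### C.2 Two auxiliary lemmas

The first lemma is Fourier inversion on $SU(2)$, as used in spin tomography [3].

**Lemma 4.** *Every permutation-invariant operator $B$ on $k$ qubits has a kernel, possibly complex, bounded in modulus by $(k+1)^3\|B\|_\infty$.*

*Proof.* By Schur–Weyl duality, $B=\bigoplus_jB_j\otimes\mathbb 1$ and $U^{\otimes k}=\bigoplus_jD^j(U)\otimes\mathbb 1$. Define
$$c(U)=\sum_j(2j+1)\,\mathrm{tr}\big(B_jD^j(U)^\dagger\big).$$
Schur orthogonality gives $B=\int dU\,c(U)\,U^{\otimes k}$. Also $|c|\le\sum_j(2j+1)^2\|B\|_\infty\le(k+1)^3\|B\|_\infty$.

A Haar-random $U$ can be written as $e^{i\phi\sigma_u}$, with $u$ uniform and $\phi$ independent of $u$. Then $U^{\otimes k}=\sum_be^{i\phi\sum_ib_i}\Pi_{u,b}$. So $\mathbb E_\phi\big[c(e^{i\phi\sigma_u})e^{i\phi\sum_ib_i}\big]$ is the required kernel. ∎

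The second lemma uses a duality argument that is standard in the study of approximate degree [15]. For $0\le\ell\le k$, define $e_\ell>0$ by
$$e_\ell^2=\frac{k!^2}{(k-\ell)!\,(k+\ell)!}=\binom{2k}{k-\ell}\Big/\binom{2k}k,$$
and set $e_{k+1}=0$.

**Lemma 5.** *For every $f:\{\pm1\}^k\to\mathbb R$ and $1\le\ell\le k$, there is a real polynomial $p$ of degree less than $\ell$ with*
$$\max_b|f(b)-p(b)|^2\le2^ke_\ell\,\|f\|_2^2.$$

*Proof.* Let $t_0,\dots,t_k$ be the discrete Chebyshev polynomials, normalized to be orthonormal for the counting measure on $\{0,\dots,k\}$. Their endpoint values are [16]
$$t_j(0)^2=\frac{(2j+1)\,k!^2}{(k-j)!\,(k+j+1)!}=e_j^2-e_{j+1}^2.$$
The polynomial $Q=\sum_{j<\ell}t_j(0)\,t_j$ has degree less than $\ell$, and
$$\sum_{w=0}^k\big(\delta_{w,0}-Q(w)\big)^2=\sum_{j\ge\ell}t_j(0)^2=e_\ell^2.$$
In particular, $|\delta_{w,0}-Q(w)|\le e_\ell$ for each $w\in\{0,\dots,k\}$.

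By linear programming duality, $\min_p\max_b|f-p|$ equals the maximum of $\mathbb E_b[f\nu]$ over real functions $\nu$ that satisfy $\|\nu\|_1\le1$ and are orthogonal to all polynomials of degree less than $\ell$. Fix such a $\nu$ and a point $c$ of the cube. The Hamming distance $d(b,c)$ is affine in $b$, so $\nu$ is orthogonal to $Q(d(\cdot,c))$. Thus
$$2^{-k}|\nu(c)|=\Big|\mathbb E_b\,\nu(b)\big(\delta_{b,c}-Q(d(b,c))\big)\Big|\le e_\ell.$$
It follows that $\|\nu\|_2^2\le\|\nu\|_1\max|\nu|\le2^ke_\ell$. Cauchy–Schwarz applied to $\mathbb E_b[f\nu]$ completes the proof. ∎

### C.3 A smaller kernel: proof of Theorem 3(b)

Decompose $\mathcal K^O_{\rm CS}=\sum_{\ell=0}^k\mathcal K^O_\ell$, with $\mathcal K^O_\ell(\cdot,b)\in\mathcal H_\ell$. We show that the terms with $\ell\le k/3$ are already small, and we replace the others. Note that $\beta=2^{H(1/3)}$, where $H$ is the binary entropy. Hence, for every $n$,
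$$\sum_{s\le n/3}\binom ns\le\beta^n.\tag{C1}$$

*Low degree, $\ell\le k/3$.* Fix $u$ and $b$, and let $R=\{i:b_i=-1\}$. Let $B$ be the average of $O^R$ over all permutations of the qubits. Passing from $O$ to $O^R$ multiplies each $h_S$ by $\chi_S(b)$, and permuting qubits leaves the sum of the coefficient functions unchanged. Therefore
$$\mathcal K^O_\ell(u,b)=\mathcal K^{O^R}_\ell(u,\mathbf 1)=\mathcal K^B_\ell(u,\mathbf 1).$$

By Lemmas 3(i) and 4, $B$ has a kernel $\mathcal K'$ bounded by $(k+1)^5$. Its $\mathcal H_\ell$ component is
$$\mathcal K'_\ell(u,c)=(2\ell+1)\int dv\,P_\ell(u\cdot v)\,\mathcal K'(v,c).$$
By Cauchy–Schwarz, this is bounded by $\sqrt{2\ell+1}\,(k+1)^5\le(k+1)^6$. The function
$$F(c)=\tfrac12\big[\mathcal K'_\ell(u,c)+(-1)^\ell\mathcal K'_\ell(u,-c)\big]$$
obeys the same bound. It consists of exactly those Fourier terms of $\mathcal K'_\ell(u,\cdot)$ with $|S|\equiv\ell\pmod2$.

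By Lemma 1, $\mathcal K^B_\ell(u,\cdot)$ is obtained from $F$ by deleting the terms with $|S|<\ell$. Cauchy–Schwarz, Parseval's identity and Eq. (C1) give
$$|\mathcal K^O_\ell(u,b)|=\Big|F(\mathbf 1)-\sum_{|S|<\ell}\widehat F(S)\Big|\le(1+\beta^{k/2})(k+1)^6\le2(k+1)^6\beta^{k/2}.\tag{C2}$$

*High degree, $\ell>k/3$.* Write $\mathcal K^O_\ell(u,b)=\sum_my_{\ell m}(u)f_{\ell m}(b)$. By Theorem 2, $\sum_m\|f_{\ell m}\|_2^2\le v_k$. For each $f_{\ell m}$, choose $p_{\ell m}$ as in Lemma 5, and set
$$\widetilde{\mathcal K}_\ell(u,b)=\sum_my_{\ell m}(u)\big(f_{\ell m}(b)-p_{\ell m}(b)\big).$$
The subtracted terms are combinations of $y_{\ell m}\chi_S$ with $|S|<\ell$. They lie in $\mathcal W^\perp$, so by Lemma 1 they do not change the operator represented.

Since $k-\ell<2k/3$, Eq. (C1) gives $\binom{2k}{k-\ell}\le\beta^{2k}$. Together with $\binom{2k}k\ge4^k/(2k+1)$, this yields $2^ke_\ell\le\sqrt{2k+1}\,\beta^k$. Using Cauchy–Schwarz, $\sum_my_{\ell m}(u)^2=2\ell+1$ and $v_k\le(k+1)^3$, we obtain
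$$|\widetilde{\mathcal K}_\ell(u,b)|^2\le(2\ell+1)\,2^ke_\ell\,v_k\le(k+1)^6\beta^k.\tag{C3}$$

The function
$$\mathcal K=\sum_{\ell\le k/3}\mathcal K^O_\ell+\sum_{\ell>k/3}\widetilde{\mathcal K}_\ell$$
is a real kernel for $O$. By Eqs. (C2) and (C3), each of its $k+1$ terms is bounded by $2(k+1)^6\beta^{k/2}$. Hence $|\mathcal K|\le2(k+1)^7\beta^{k/2}$. ∎
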